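# A short proof of the optimality of consensus-based estimators of the inverse network size

Claude

*Autonomous unpublished manuscript*

**Abstract—** The sensors of an anonymous network can estimate their number $S$ by drawing $M$ random values each and running consensus on them. Varagnolo, Pillonetto and Schenato showed that the maximum likelihood estimator of $S^{-1}$ has minimum variance among unbiased estimators in two cases: max consensus on continuously distributed data, and average consensus on Gaussian data. We give one short proof of both results, based on the series $-\log x=\sum_{k\ge1}(1-x)^k/k$. It uses no sufficiency, completeness, Laplace transforms or differentiation in $S$. Competing estimators are required to be unbiased only at the positive integers. We also show that optimality fails if they are required to be unbiased only up to some finite size.

**Index Terms—** anonymous networks, size estimation, consensus algorithms, minimum-variance unbiased estimation

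## I. INTRODUCTION

Many distributed algorithms need the size of the network on which they run. When nodes have no identifiers, or may not disclose them, the size can be inferred from random data: the maximum or the average of locally drawn values is easy to compute by consensus, and its law depends on the number of participants. This scheme is analyzed in [1], [2], and the use of extrema goes back at least to [3].

The main theorem of [1] (Prop. 3 and 4 there) concerns max consensus. It says that the Maximum Likelihood (ML) estimator of $S^{-1}$ is the Minimum-Variance Unbiased Estimator (MVUE), and that the optimal variance does not depend on the generating density. Prop. 1 of [1] is the counterpart for averages of Gaussian data.

The authors of [1] find a sufficient statistic by factorization, identify its Gamma law, prove its completeness through the uniqueness theorem for Laplace transforms, and apply the Lehmann–Scheffé theorem [4]. Since $S$ is an integer, the transform is known to vanish only at integers, so the uniqueness theorem is needed in Lerch's stronger form [5]. Completeness and the Lehmann–Scheffé theorem are also used in [6] and [7] for related estimators of the cardinality of a data set. A shorter route, taken in [7, Lemma 4.1] to bound the variance of estimators of $S$, is the Cramér–Rao inequality. That route treats the size as a real variable, and by itself does not cover competitors that are unbiased only at integers (see Sec. V-B).

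Other classical tools are closer to ours. An unbiased estimator is optimal if it is uncorrelated with all unbiased estimators of zero [4], [8]. Multiplying such estimators by bounded statistics and passing to a limit is a known device [9]. The optimal estimator lies in the closed span of the likelihood ratios [10], [11]; see [12] for a recent account. Finite differences replace derivatives in the variance bounds of [13], [14], [15].

Here we observe that, in the models of [1], the approximation of the ML estimator by likelihood ratios can be written down explicitly. Up to constants, these ratios are the powers of a single statistic $X\in(0,1]$, and the estimator is a multiple of $-\log X$. The logarithmic series then gives the required orthogonality, with dominated convergence as the only limit theorem. The optimality results belong to [1], and the orthogonality principle is classical. Our contribution is this proof, which we have not seen elsewhere.

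Sec. II fixes the model and shows the argument in its simplest instance. Sec. III and IV state the results for the average and the maximum. Sec. V discusses variants, and Sec. VI concludes. The proofs are in the Appendix and rely on none of the cited results.

## II. UNBIASED ESTIMATION OF THE INVERSE SIZE

### A. Problem formulation

Fix $M\in\mathbb N_+=\{1,2,\dots\}$. The network has an unknown number $S\in\mathbb N_+$ of sensors, which proceed as follows:

1. sensor $i$ draws $y_{i,1},\dots,y_{i,M}$. All draws are independent, with a known density $p$ that does not depend on $S$ and with distribution function $P$;
2. consensus gives every sensor the exact values $f_m=F(y_{1,m},\dots,y_{S,m})$, $m=1,\dots,M$, where $F$ is the average $F_{\rm ave}$ or the maximum $F_{\max}$;
3. every sensor outputs $\Psi(f_1,\dots,f_M)$, where $\Psi:\mathbb R^M\to\mathbb R$ is a Borel function.

We write $q_S$ for the density of $(f_1,\dots,f_M)$ and $\mathbb E_S$ for the corresponding expectation. We call $\Psi$ *unbiased* if

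$$\mathbb E_S|\Psi|<\infty\quad\text{and}\quad \mathbb E_S[\Psi]=S^{-1}\qquad\text{for all }S\in\mathbb N_+ . \tag{1}$$

The performance index is that of [1]:

$$J_S(p,F,\Psi):=\mathbb E_S\big[(\Psi-S^{-1})^2\big]\in[0,+\infty]. \tag{2}$$

### B. Motivating example: Uniform + maximum + one sample

Let $M=1$, $p=\mathcal U[0,1]$ and $F=F_{\max}$. Then $q_S(x)=Sx^{S-1}$ on $(0,1]$, and the ML estimator $-\log x$ is unbiased. Let $D$ be the difference between another unbiased estimator and this one. By (1), $D$ integrates to zero against $1,x,x^2,\dots$, hence against every polynomial. Therefore, whenever $\mathbb E_S[D^2]<\infty$,

$$\int_0^1 D(x)\,(-\log x)\,x^{S-1}\,dx=\sum_{k\ge1}\frac1k\int_0^1D(x)\,(1-x)^k\,x^{S-1}\,dx=0 . \tag{3}$$

Thus $D$ is uncorrelated with the ML estimator, and adding it can only increase the variance.

### C. Discussion on the example

The example uses one feature of the model: adding a sensor multiplies the density, up to a constant, by a statistic with values in $(0,1]$. The same holds for every $M$ and $p$ under max consensus. The statistic is then $\prod_m P(f_m)$, the conditional probability that a new sensor leaves all $M$ maxima unchanged. Gaussian averages have the same feature, so one proof serves both cases.

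## III. THE CASE $F=$ AVERAGE

**Proposition 1.** *Let $F=F_{\rm ave}$ and $p=\mathcal N(\mu,\sigma^2)$ with $\sigma^2>0$. Then*

$$\Psi_{\rm ML}:=\frac1M\sum_{m=1}^M\frac{(f_m-\mu)^2}{\sigma^2} \tag{4}$$

*is unbiased, and for every unbiased $\Psi$ and every $S\in\mathbb N_+$,*

$$J_S(p,F_{\rm ave},\Psi)=\frac{2}{MS^2}+\mathbb E_S\big[(\Psi-\Psi_{\rm ML})^2\big]. \tag{5}$$

Hence $\Psi_{\rm ML}$ is the MVUE, unique up to null sets. The minimum of $J_S$ over Gaussian densities and unbiased estimators is attained by $\mathcal N(0,1)$ and $\Psi_{\rm ML}$. This is Prop. 1 of [1]. The value $2/M$ displayed there is the relative error $S^2J_S$.

## IV. THE CASE $F=$ MAXIMUM

**Proposition 2.** *Let $F=F_{\max}$ and let $p$ be any probability density on $\mathbb R$. Then*

$$\Psi_{\rm ML}:=-\frac1M\sum_{m=1}^M\log P(f_m) \tag{6}$$

*is almost surely finite and unbiased, and for every unbiased $\Psi$ and every $S\in\mathbb N_+$,*

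$$J_S(p,F_{\max},\Psi)=\frac{1}{MS^2}+\mathbb E_S\big[(\Psi-\Psi_{\rm ML})^2\big]. \tag{7}$$

Hence $\Psi_{\rm ML}$ is the MVUE, unique up to null sets, which gives Prop. 3 of [1]. The first term on the right of (7) does not involve $p$, so

$$\min_{p,\ \Psi\text{ unbiased}}J_S(p,F_{\max},\Psi)=J_S(\mathcal U[0,1],F_{\max},\Psi_{\rm ML})=\frac1{MS^2}, \tag{8}$$

and every density attains this minimum with its own $\Psi_{\rm ML}$. This gives Prop. 4 of [1]. The strict monotonicity of $P$ assumed there is not needed.

## V. DISCUSSION FOR DIFFERENT SETTINGS: MINIMUM, REAL SIZES AND BOUNDED SIZES

### A. Min consensus

Applying Prop. 2 to the data $-y_{i,m}$ shows that it also holds for the minimum, with $1-P$ in place of $P$ in (6).

### B. Real-valued sizes

The formulas for $q_S$ make sense for all real $S>0$, so one may try the Cramér–Rao inequality. Let $b(s):=\mathbb E_s[\Psi]-s^{-1}$ be the bias. Under the usual regularity conditions, the inequality gives the optimal variance as a lower bound once one knows that $b'(S)=0$. Condition (1), however, says only that $b$ vanishes at the integers.

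In both models $b'(S)$ is a nonzero multiple of $\mathbb E_S[(\Psi-\Psi_{\rm ML})\Psi_{\rm ML}]$. The missing step is therefore exactly the orthogonality proved in the Appendix, and once that is known the inequality is no longer needed. In this language, our series is the Gregory–Newton formula $d/ds=\log(1+\Delta)$, where $\Delta$ is the forward difference.

### C. Bounded sizes

Our proof uses unbiasedness at infinitely many sizes. Every proof must do so, as the next statement shows. A similar failure, for a Gaussian mean restricted to two values, is discussed by Bahadur [11]; see [12, Sec. 3.4].

**Proposition 3.** *In the setting of Prop. 1 or 2, let $1\le S\le N$ be integers. There is an estimator $\Psi\ge0$ such that $\mathbb E_n[\Psi]=n^{-1}$ for $n=1,\dots,N$ and $J_S(p,F,\Psi)<J_S(p,F,\Psi_{\rm ML})$.*

## VI. CONCLUSIONS

For max consensus with any density, and for average consensus with Gaussian data, the optimality of the ML estimator of $S^{-1}$ follows from expanding a logarithm. The same computation gives uniqueness and the exact excess error of every unbiased competitor.

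The route through completeness yields further facts, such as optimality for all convex losses, which are not part of the statements in [1] and are not reproved here. We have also not addressed average consensus with non-Gaussian data, for which [1] proposes an asymptotic conjecture.

## APPENDIX

*Proof of Prop. 1 and 2.* Put $\kappa:=M$ for the maximum and $\kappa:=M/2$ for the average, and let $X:=\exp(-\kappa\Psi_{\rm ML})$. We first record the moments of $\Psi_{\rm ML}$ and the density $q_S$.

*Maximum.* Since $P$ is continuous, $P(f_m)$ is the maximum of $S$ independent uniform variables. So $-\log P(f_m)$ is exponential, with mean $S^{-1}$ and variance $S^{-2}$. Moreover $X=\prod_mP(f_m)$, and $f_m$ has distribution function $P^S$, so

$$q_S=S^M\,X^{S-1}\prod_{m=1}^Mp(f_m).$$

*Average.* Since $f_m\sim\mathcal N(\mu,\sigma^2/S)$, the variable $(f_m-\mu)^2/\sigma^2$ has mean $S^{-1}$ and variance $2S^{-2}$, and

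$$q_S=\Big(\frac{S}{2\pi\sigma^2}\Big)^{M/2}X^S .$$

In both cases the $f_m$ are independent, so $\Psi_{\rm ML}$ is unbiased with variance $1/(\kappa S^2)$. Also $0<X\le1$ almost surely, and

$$X^j\,q_S=\Big(\frac{S}{S+j}\Big)^{\kappa}q_{S+j},\qquad j=0,1,2,\dots \tag{9}$$

*Optimality.* Let $\Psi$ be unbiased, put $D:=\Psi-\Psi_{\rm ML}$, and fix $S$. If $\mathbb E_S[D^2]=\infty$, both sides of the claimed identity are infinite, so assume $\mathbb E_S[D^2]<\infty$. By (9) and (1),

$$\mathbb E_S[DX^j]=\Big(\frac{S}{S+j}\Big)^{\kappa}\,\mathbb E_{S+j}[D]=0,\qquad j=0,1,2,\dots \tag{10}$$

Thus $D$ is orthogonal to every polynomial in $X$. Since $\kappa\Psi_{\rm ML}=-\log X=\sum_{k\ge1}(1-X)^k/k$,

$$\kappa\,\mathbb E_S[D\,\Psi_{\rm ML}]=\sum_{k\ge1}\frac1k\,\mathbb E_S\big[D\,(1-X)^k\big]=0 . \tag{11}$$

Sum and expectation commute by dominated convergence. Indeed, the terms $(1-X)^k/k$ are nonnegative, so the partial sums multiplied by $D$ are bounded in modulus by $\kappa|D|\Psi_{\rm ML}$, a product of two square-integrable variables.

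Now square $\Psi-S^{-1}=(\Psi_{\rm ML}-S^{-1})+D$ and take expectations. The cross term vanishes by (11) and $\mathbb E_S[D]=0$, which leaves

$$J_S(p,F,\Psi)=\frac1{\kappa S^2}+\mathbb E_S[D^2].$$

This is (5) for $\kappa=M/2$ and (7) for $\kappa=M$. $\square$

*Proof of Prop. 3.* Keep the notation above, and let $B:=\{1\le\Psi_{\rm ML}\le2\}$. Let $R$ be $\mathbf 1_B\Psi_{\rm ML}$ minus its orthogonal projection, in $L^2(q_S)$, onto the span of the bounded functions $\mathbf 1_BX^{n-S}$, $n=1,\dots,N$. Then $R$ is bounded and vanishes outside $B$. On $B$ we have $q_n=(n/S)^\kappa X^{n-S}q_S$, so orthogonality gives

$$\mathbb E_n[R]=0\quad(n=1,\dots,N),\qquad \mathbb E_S[R\,\Psi_{\rm ML}]=\mathbb E_S[R^2].$$

We claim that $\mathbb E_S[R^2]>0$. The variable $\Psi_{\rm ML}$ has a Gamma law, hence a positive density on $[1,2]$. If $R=0$ almost surely, then $\log x$ would agree with a Laurent polynomial on $[e^{-2\kappa},e^{-\kappa}]$. This is impossible, because the derivative of a Laurent polynomial has no term in $x^{-1}$.

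Choose $0<\varepsilon\le1$ with $\varepsilon\sup|R|\le1$, and set $\Psi:=\Psi_{\rm ML}-\varepsilon R$. Then $\Psi\ge0$, $\mathbb E_n[\Psi]=n^{-1}$ for $n\le N$, and

$$J_S(p,F,\Psi)=J_S(p,F,\Psi_{\rm ML})-\varepsilon(2-\varepsilon)\,\mathbb E_S[R^2]<J_S(p,F,\Psi_{\rm ML}).\qquad\square$$
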